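# Logic Programming with Three Negations in *k* Variables: Elimination of Negation and Random Access Time on Ordered Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the expressive power of default, weak and strict negations in logic programs with a fixed number of variables over finite ordered databases. The negations are read by Yamasaki's procedure, and the ground program must have no recursion through weak or strict negation. Programs may read and invert the bits of an element, and variables for bit positions are not counted. For inputs and answers of arity at most $k$, programs with $k$ variables define exactly the queries computable on a random access machine in time $n^k(\log n)^{O(1)}$. Each such program is equivalent to one with $k$ variables that negates only input and built-in predicates, and on which every ground goal succeeds or finitely fails. In ordinary Datalog with successor, $k+2$ variables suffice for eliminating the three negations when $k\ge 2$. It follows that the variable hierarchy for programs with bit operations is strict. The same elimination holds for the well-founded semantics if and only if well-founded models are computable in nearly linear time.

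## 1 Introduction

Negation as failure gives no answer when a goal runs into a loop. Yamasaki (2005) supplements default negation ($not$) with weak negation ($\sim_w$) and strict negation ($\sim_s$), which do give an answer in that case.

| the goal $\leftarrow A$ | $\leftarrow not\ A$ | $\leftarrow\ \sim_w A$ | $\leftarrow\ \sim_s A$ |
|---|---|---|---|
| succeeds | fails | fails | fails |
| neither succeeds nor fails | neither | succeeds | fails |
| fails | succeeds | succeeds | succeeds |

The resulting procedure is abstract, since "does not succeed" is one of its premises. It is given for ground programs, and programs with variables are left for further study. We ask what it costs to implement these negations, in programs with variables, by ordinary success and finite failure.

As an illustration, consider a database of places and roads.

(a) $reach(X)\leftarrow depot(X)$

(b) $reach(Y)\leftarrow road(X,Y),\ reach(X)$

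(c) $isolated(X)\leftarrow\ \sim_w reach(X)$

If a place $a$ lies on a cycle that no depot reaches, then the goal $\leftarrow reach(a)$ loops. Hence $not$ cannot replace $\sim_w$ in (c). The usual remedies are to count the stages of the recursion or to compare the stages of two atoms (Immerman 1986; Flum, Kubierschky and Ludäscher 1997). Both attach a second tuple of arguments to each recursive predicate. In general they turn $k$ variables into about $2k$, and thereby nearly square the size of the ground program.

The main goal of this paper is to remove this doubling on ordered databases. We allow programs to read and invert bits, and we count only the variables for database elements. We call a program admissible if its ground instances have no recursion through $\sim_w$ or $\sim_s$. For inputs and answers of arity at most $k$, *Theorem* 4.1 shows that the following classes of queries coincide.

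(i) Those defined by admissible programs with $k$ variables.

(ii) Those defined by definite programs with $k$ variables on which every ground goal succeeds or fails.

(iii) Those computable on a random access machine (RAM) in time $n^k(\log n)^{O(1)}$.

Thus the three negations never save a variable. Moreover, every algorithm with the running time in (iii) is matched, up to logarithmic factors, by grounding one fixed definite program and propagating.

It is classical that fixpoint logic and Datalog with negated inputs capture polynomial time on ordered databases (Vardi 1982; Papadimitriou 1985; Immerman 1986). The equivalence of (ii) and (iii) refines this to each integer exponent. Refinements by the number of variables are known for deterministic space (Immerman 1991) and for nondeterministic RAM time (Grandjean and Olive 2004). Deterministic linear and nearly linear time have characterizations by function algebras and recursion schemes (Gurevich and Shelah 1989; Grandjean and Schwentick 2002). Linear time is also contained in monadic fixpoint logic with addition (Schweikardt 2006). To my knowledge, no exact characterization of deterministic RAM time by the variables of a logic program has been given.

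The difficulty lies in random access. The oblivious simulation of Turing machines (Pippenger and Fischer 1979) is not enough, because ground programs are not known to be evaluable in nearly linear time on linear tapes. We use an idea from circuit theory: routing networks that are evaluated in a data-dependent order can simulate a RAM with polylogarithmic overhead (Heath, Kolesnikov and Ostrovsky 2023; Heath 2023). That work already implies a nonuniform version of our elimination for ground programs. Here we give a version of the simulation that is generated by one finite program, with no variable beyond the original $k$.

This paper is organized as follows. Section 2 defines the programs and their procedure. Section 3 simulates memory by definite programs. Section 4 proves the main theorem and its consequences. Section 5 comments on what remains open.

## 2 Negation in Logic Programming over Databases

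### 2.1 Programs and Their Width

A database has two sorts. The *elements* are $0,\dots,n-1$, where $n\ge3$. The *positions* are $0,\dots,\ell$, where $\ell=\lfloor\log_2(n-1)\rfloor$. We put $b=\ell+1$, so that every element has $b$ binary digits and $b\geq 2$. The following are built in:

- equality, $first$, $last$ and the successor relation on each sort;
- the predicate $bit(X,I)$, which states that digit $I$ of $X$ is 1;
- the function $X\oplus I$, which inverts digit $I$ of $X$ if the result is less than $n$, and returns $X$ otherwise.

A database also interprets finitely many *input* predicates, whose arguments may be of either sort. Input and built-in predicates are *extensional*. They are two-valued and may be negated classically. All other predicates are *intensional*.

A clause has an intensional atom as its head. Its body consists of extensional literals and of literals $A$, $not\ A$, $\sim_w A$, $\sim_s A$ with $A$ intensional. A *program* is a finite set of clauses. It is an *LP* if it contains neither $\sim_w$ nor $\sim_s$. It is *definite* if no intensional atom is negated.

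*Definition 2.1*
A program has *width* $k$ if every clause has at most $k$ element variables and every predicate in it has at most $k$ element arguments.

The ground program $P_D$ of a program $P$ over a database $D$ is obtained as follows. Instantiate the variables and evaluate the terms. Then delete the clauses with a false extensional literal, and delete the remaining extensional literals. We write $\tilde O(m)$ for $m(\log m)^{O(1)}$. If $P$ has width $k$, then $P_D$ can be constructed in time $\tilde O(n^k)$.

### 2.2 The Procedure, Reviewed

The dependency graph of $P_D$ has an edge from the head of each clause to each atom in its body.

*Definition 2.2*
A program $P$ is *admissible* if, for every database $D$, no cycle of this graph uses an edge that arises from a literal $\sim_w A$ or $\sim_s A$.

Recursion through default negation is unrestricted. For an admissible program we apply the rules of Yamasaki (2005) to one strongly connected component at a time, beginning with those that depend on no others. In each component we take the least closure under the following rules.

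(i) An atom succeeds if it has a clause all of whose body literals succeed.

(ii) An atom fails if each of its clauses has a body literal that fails.

(iii) A negative literal succeeds or fails according to the table in Section 1.

For $\sim_w A$ and $\sim_s A$, rule (iii) refers to a component that has already been completed. No atom both succeeds and fails. Indeed, the first such atom would have a body literal that both succeeds and fails, and this would require an earlier such atom.

A program is *total* if, over every database, every ground intensional atom succeeds or fails. On atoms of a total program the three negations agree.

*Lemma 2.1*
For an admissible program of width $k$, the succeeding and the failing atoms can be computed in time $\tilde O(n^k)$.

*Proof*
Construct $P_D$ and its components, and propagate with counters as in (Dowling and Gallier 1984). For each clause, keep the number of body literals not yet known to succeed, and a flag stating whether one has failed. For each atom, keep the number of its unflagged clauses. Each occurrence of a literal is processed once, when it succeeds or fails. When propagation in a component ends, its remaining atoms neither succeed nor fail, and this settles their weak and strict negations. □

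### 2.3 Queries and Machines

A *query* assigns a relation of a fixed type to each database over a fixed set of input predicates. It is a *$k$-query* if the input predicates and the answer have at most $k$ element arguments. A program *defines* the query if the succeeding atoms of a designated predicate $ans$ always form the answer.

We use the RAM with logarithmic cost (Cook and Reckhow 1973). The input consists of $n$ and the characteristic vectors of the input relations. Let $\mathrm T_k$ be the class of $k$-queries computable in time $\tilde O(n^k)$. The unit-cost RAM with words of $O(\log n)$ bits gives the same class.

A *tree machine* has a finite control and finitely many tapes, each with one head. A tape is an infinite tree in which every node has three edges, coloured 1, 2 and 3. In one step the machine reads an external symbol and the scanned symbols, rewrites the latter, moves exactly one head along an edge, and may emit a bit.

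A RAM computation of cost $m$ is simulated by a tree machine in $\tilde O(m)$ steps (Paul and Reischuk 1981). One tape stores each register beneath the node reached by spelling its address, and the other tapes are used for arithmetic.

## 3 Simulation of Memory by Definite Programs

Fix $k\ge1$. A *location* is a tuple $x\in\{0,\dots,2^\ell-1\}^k$, which we also regard as a number with $k\ell$ bits. Two locations are *near* if they differ in at most one bit.

For $\varepsilon\in\{0,1\}^k$, put $x^\varepsilon=x+2^\ell\varepsilon$, with addition in each coordinate. Every $k$-tuple of elements equals $x^\varepsilon$ for exactly one pair $(x,\varepsilon)$. The *view* of $x$ records, for each $\varepsilon$:

- whether $x^\varepsilon$ is a tuple of elements;
- if so, the truth values of all input atoms whose element arguments are an initial segment of $x^\varepsilon$ (and zeros otherwise).

A view has $b^{O(1)}$ bits, and the views together determine the database.

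### 3.1 Cell Systems

*Definition 3.1*
A *cell system* consists of constants $h,q$ and an algorithm that runs in time polynomial in $b$. A *cell* is a pair $(x,c)$, where $x$ is a location and the *label* $c$ is an $h$-tuple of positions.

The algorithm is started on $\ell$, $x$, $c$ and the view of $x$. It may *request* the values of at most $q$ cells at locations near $x$, one after another. Each request may depend on the earlier replies. It then returns a string of $b^h$ bits, the *value* of $(x,c)$.

The *evaluated* cells and their values are defined inductively: a cell is evaluated if all the requests that it makes go to cells already evaluated. The system *terminates* if every cell is evaluated over every database.

The graph of possible requests may have cycles. Only the requests actually made have to be well-founded.

*Lemma 3.1*
For a terminating cell system there is a total definite program of width $k$, with predicates $val_0$ and $val_1$, such that $val_\beta(x,c,j)$ succeeds exactly when $(x,c)$ is a cell and bit $j$ of its value is $\beta$.

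*Proof*
Tuples of positions represent numbers in base $b$. Their successor relation is a finite disjunction of conjunctions of built-in literals, so we may use it in clauses.

Every head will begin with the arguments $\bar X,\bar C$, where $\bar X=X_1,\dots,X_k$ are the only element variables. Every clause is guarded by the condition that digit $\ell$ of each $X_i$ is 0. Thus an atom fails if its element arguments do not form a location.

Allow a null request, whose reply consists of zeros. We may then assume that every cell makes exactly $q$ requests. For $0\le r\le q$, let $M_r$ be a one-tape Turing machine that receives the initial data and the first $r$ replies. It computes request $r+1$ if $r<q$, and the value if $r=q$. For some constant $g$, each $M_r$ halts in fewer than $b^g$ steps and stays within $b^g$ squares.

We describe $M_r$ by its usual tableau. The atom $tab^r_\sigma(\bar X,\bar C,\bar S,\bar J)$ states that square $\bar J$ holds $\sigma$ at step $\bar S$. The symbol includes the control state if the head is there. For every triple $\sigma_1,\sigma_2,\sigma_3$ that produces $\sigma$, take the clause

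$$
\begin{aligned}
tab^r_\sigma(\bar X,\bar C,\bar S+1,\bar J)\leftarrow\ & tab^r_{\sigma_1}(\bar X,\bar C,\bar S,\bar J-1),\\
&tab^r_{\sigma_2}(\bar X,\bar C,\bar S,\bar J),\ tab^r_{\sigma_3}(\bar X,\bar C,\bar S,\bar J+1),
\end{aligned}
$$

with the corresponding clauses at the two ends of the tape.

The initial row uses a constant number of tracks. There is one for $\ell$, one for each $X_i$, and one for each component of $\bar C$. There are tracks for the view, arranged by $\varepsilon$ and by input predicate. On all these tracks, the content of a square is a Boolean combination of extensional atoms. Here the coordinate $x_i+2^\ell$ is written $X_i\oplus I$ with $last(I)$, and it is an element exactly when $bit(X_i\oplus I,I)$ holds. Finally, the $s$-th reply has a track, described by two predicates $rep^s_0$ and $rep^s_1$. Thus the initial row is defined by definite clauses.

For $r<q$, let $M_r$ present its request by writing a single 1 on one of $k+2$ output tracks. The last row then defines the following predicates.

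- $ask^{r+1}_i(\bar X,\bar C,I,\bar C')$, for $1\le i\le k$: the label requested is $\bar C'$, at the location obtained by inverting digit $I$ of $X_i$.
- $ask^{r+1}_0(\bar X,\bar C,\bar C')$: the label requested is $\bar C'$, at the same location.
- $null^{r+1}(\bar X,\bar C)$: the request is null.

The last row of $M_q$ defines $val_0$ and $val_1$. The replies are defined by

$$
\begin{aligned}
rep^s_\beta(\bar X,\bar C,\bar J)&\leftarrow ask^s_i(\bar X,\bar C,I,\bar C'),\ val_\beta(X_1,\dots,X_i\oplus I,\dots,X_k,\bar C',\bar J),\\
rep^s_\beta(\bar X,\bar C,\bar J)&\leftarrow ask^s_0(\bar X,\bar C,\bar C'),\ val_\beta(\bar X,\bar C',\bar J),\\
rep^s_0(\bar X,\bar C,\bar J)&\leftarrow null^s(\bar X,\bar C).
\end{aligned}
$$

Call an atom *correct* if it succeeds when its intended statement is true and fails otherwise. We show that all atoms belonging to an evaluated cell are correct. The induction is on the evaluation of cells and, within a cell, on $r$.

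Suppose that the atoms for the first $r$ replies are correct. Then the initial row of $M_r$ is correct. If a row is correct, then at each square exactly one triple of symbols has all its atoms succeeding, and every other triple has a failing atom. Hence the next row is correct. It follows that the atoms describing the output of $M_r$ are correct.

If $r<q$, consider the clauses for reply $r+1$. Every ground clause for a request that is not made has a failing first literal, whatever the status of its $val$ atom. The request that is made is null or goes to a cell evaluated earlier, whose $val$ atoms are correct. Thus the atoms for reply $r+1$ are correct.

Since the system terminates, all atoms are correct, and the program is total. □

### 3.2 Disjoint Paths

We next describe paths that sort requests by their addresses. They combine radix sorting with the concentration routing of Nassimi and Sahni (1981).

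Fix $B\geq1$, and call the numbers below $2^B$ *rows*. Bit 0 of a row is its least significant bit. Let $t\mapsto a_t$ be a partial injection on rows. Each $t$ in its domain is a *packet* with *address* $a_t$. There are two kinds of *sites* in a row $y$:

- *slots* $(i,y)$, for $0\le i\le B$;
- *nodes* $(i,\beta,d,y)$, for $0\le i<B$, $\beta\in\{0,1\}$ and $0\le d\le B-i$.

For a string $u$ of $i$ bits, the *bucket* $u$ consists of the slots $(i,y)$ such that the $i$ leading bits of $y$ are $u$.

*Definition 3.2*
The *path* of packet $t$ begins at the slot $(0,t)$. Suppose that it has reached $(i,y)$ with $i<B$. Let $u\beta$ be the $i+1$ leading bits of $a_t$, and call $\beta$ the *key* of the packet. Let $r$ be the number of packets with key $\beta$ in earlier slots of the same bucket. The *target* $z$ is the row consisting of $u\beta$ followed by $r$, written with $B-i-1$ bits.

The path continues through the nodes $(i,\beta,d,y_d)$ for $d=0,\dots,B-i$, where $y_d$ is $y$ with its $d$ lowest bits replaced by those of $z$. It then enters the slot $(i+1,z)$.

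*Lemma 3.2*
The paths are well defined and can be computed in time $2^BB^{O(1)}$. Moreover:

(a) For $i\ge1$, the packets whose addresses begin with the $i$ bits $u$ occupy the first slots of bucket $u$, in increasing order of $t$. In particular, the path of $t$ ends at $(B,a_t)$.

(b) The paths are disjoint, and the rows of consecutive sites on a path differ in at most one bit.

*Proof*
Suppose that bucket $u$ contains exactly the packets with prefix $u$, in increasing order. This holds for $i=0$. By injectivity, at most $2^{B-i-1}$ packets have prefix $u\beta$. Hence $r$ fits into $B-i-1$ bits, and (a) holds for $i+1$. Also $y_{B-i}=z$, since both $y$ and $z$ begin with $u$. The claims on consecutive rows and on time now follow from the definition.

By (a), no slot is used twice. Suppose that two packets from slots $(i,y)$ and $(i,y')$, with $y<y'$, meet at a node $(i,\beta,d,\cdot)$. Then $y$ and $y'$ agree outside their $d$ lowest bits. So the slots are in the same bucket, and $y'-y<2^d$. Both packets have key $\beta$, and therefore their targets satisfy
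$$0<z'-z\le y'-y<2^d.$$
But meeting at the node requires $z\equiv z'\pmod{2^d}$, a contradiction. □

### 3.3 Simulation of a Machine

*Theorem 3.1*
Every query in $\mathrm T_k$ is defined by a total definite program of width $k$.

*Proof*
We may assume that the answer has exactly $k$ element arguments. Otherwise we add arguments that are ignored and project them away by one nonrecursive clause, which preserves totality.

(1) *Timing.* Take a tree machine for the query. We run it for $2^B$ steps, where $B=k\ell+e$ and $e$ is a sufficiently large constant multiple of $\lceil\log_2b\rceil$. Write a step number as $t=c\,2^{k\ell}+x$, where $x$ is a location. The steps with the same $c$ form a *sweep*.

In the first sweeps, the external symbol of step $t$ is bit $c$ of the view of $x$, with a mark if $x=0$. After the views are exhausted, it is *wait*. The last sweeps are indexed by the pairs $(\varepsilon,\bar\jmath)$, where $\bar\jmath$ ranges over the position arguments of the answer. In these sweeps the external symbol is *emit*.

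The machine stores the views, reconstructs the database, and computes the answer. It writes the answer on a tape, rewinds, and waits. In sweep $(\varepsilon,\bar\jmath)$, at location $x$, it emits 1 if $(x^\varepsilon,\bar\jmath)$ belongs to the answer, and 0 otherwise. The work takes $\tilde O(n^k)$ steps. Since $2^\ell\ge n/2$, it fits into $2^B$ steps for a suitable $e$.

(2) *Memory that is read once.* We represent each tape by pointers directed away from its head, as in the zipper of Huet (1997). A *record* consists of a symbol and three pointers, one for each colour. A pointer is a step number or $nil$. The *blank record* has the blank symbol and three $nil$ pointers.

The *state* $S_t$ consists of the control state, the external symbol of step $t$, and one record for each head. This record holds the scanned symbol. Its pointer for a colour is the last step at which the head left the neighbour along that colour, or $nil$ if that neighbour is unvisited. Initially all records are blank.

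The state $S_t$ determines which head moves and along which colour $\gamma$. Let $W_t$ be the record of that head after the symbol is rewritten, and let $a_t$ be its pointer for $\gamma$. Put
$$R_t=\begin{cases}W_{a_t}&(a_t\ne nil),\\ \text{the blank record}&(a_t=nil).\end{cases}$$
The new record of the head is $R_t$ with its pointer for $\gamma$ changed to $t$.

To see this, let the head move from $v$ to $w$. If $w$ is unvisited, then so are its other two neighbours, because the tape is a tree. Otherwise the head has stayed on the side of $v$ since it last left $w$. The symbol and the other two pointers of $w$ are then as recorded in $W_{a_t}$.

Hence $S_{t+1}$ is determined by $S_t$, $R_t$ and the next external symbol. If $a_t=s$, then $t$ is the first step after $s$ at which the head that moved at step $s$ returns to the node it left. Therefore, where $a_t\ne nil$, we have $a_t<t$, and the map $t\mapsto a_t$ is injective. We take its paths from *Lemma* 3.2.

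(3) *The cells.* A cell of row $c\,2^{k\ell}+x$ is placed at location $x$, and $c$ is made part of its label. Rows that differ in at most one bit have near locations.

A cell of row $y>0$ can also obtain the value of a cell $V(y-1)$. For this purpose we introduce relay cells $V_j(y)$, for $0\le j\le B$. Here $V_0=V$, and $V_{j+1}(y)$ requests $V_j$ in the row obtained by inverting bit $j$ of $y$. Thus $V_j(y)$ is $V$ in the row obtained by inverting the $j$ lowest bits of $y$, and this row is $y-1$ for a suitable $j$. A relay cell is evaluated as soon as the cell that it copies is evaluated. We use relays without further mention.

For a site $s$, the intended value of the cell $Fwd(s)$ is the address of the packet whose path uses $s$. At a node it also includes the target. If no path uses $s$, the value is *empty*. The cell $Back(s)$ is intended to hold $R_t$ if packet $t$ uses $s$, and the blank record otherwise. The cell $Count(i,\beta,y)$ is intended to count the packets with key $\beta$ in the slots before $(i,y)$ in its bucket. The rules are as follows.

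(i) $State(0)$ returns $S_0$. The cell $State(t+1)$ requests $State(t)$ and $Back(0,t)$, and returns $S_{t+1}$. It finds the external symbol from its own row and view.

(ii) $Fwd(0,t)$ requests $State(t)$ and returns $a_t$, or *empty* if $a_t=nil$.

(iii) $Count(i,\beta,y)$ returns 0 at the first slot of a bucket. Otherwise it requests $Count(i,\beta,y-1)$ and $Fwd(i,y-1)$, and returns the updated count.

(iv) $Fwd(i,\beta,0,y)$ requests $Fwd(i,y)$. If there is a packet with key $\beta$, it requests $Count(i,\beta,y)$ and returns the address and the target. Otherwise it returns *empty*.

(v) Let $y^0$ and $y^1$ be $y$ with bit $d$ set to 0 and to 1. The cell $Fwd(i,\beta,d+1,y)$ first requests $Fwd(i,\beta,d,y^0)$. If this holds a packet whose target agrees with $y$ in bit $d$, it returns that value *without a further request*. Otherwise it applies the same test to $Fwd(i,\beta,d,y^1)$. If both tests are negative, it returns *empty*.

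(vi) $Fwd(i+1,y)$ requests $Fwd(i,\beta,B-i,y)$, where $\beta$ is the $(i+1)$-st leading bit of $y$, and returns the address found there, or *empty*.

(vii) $Back(s)$ requests $Fwd(s)$ and returns the blank record if this is empty. Otherwise, if $s=(B,y)$, it requests $State(y)$ and returns $W_y$. In the remaining case it computes the next site $s'$ on the path, requests $Back(s')$, and returns the reply.

(viii) For each $(x,\varepsilon,\bar\jmath)$, an output cell at location $x$ requests the state of the corresponding step and returns the emitted bit. Its label is $(\varepsilon,\bar\jmath)$ padded with zeros.

There are $b^{O(1)}$ cells at each location, and each value has $b^{O(1)}$ bits. So these rules form a cell system for a large enough $h$, with unused labels returning zeros. The intended values satisfy every rule, by (2) and *Lemma* 3.2. Hence every evaluated cell has its intended value.

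(4) *Termination.* Suppose that $State(0),\dots,State(t)$ are evaluated. We show that $Back(0,t)$ is evaluated, although the later packets are not yet known.

Call a packet $t'$ *old* if $t'\le t$. Call a slot $(i,y)$ *ready* if $i=0$ and $y\le t$, or if $i\ge1$ and an old packet uses it. By *Lemma* 3.2(a), the ready slots form an initial segment of each bucket. We prove by induction on $i$ that $Fwd$ is evaluated at every ready slot $(i,y)$. For $i=0$ this follows from rule (ii).

Assume the claim for $i<B$. By rule (iii), $Count$ is evaluated at all ready slots of level $i$. Let the *$d$-block* of $y$ consist of the slots $(i,y')$ such that $y'$ agrees with $y$ outside the $d$ lowest bits. We have two facts.

(A) If every slot in the $d$-block of $y$ is ready, then $Fwd(i,\beta,d,y)$ is evaluated.

This follows by induction on $d$ from rules (iv) and (v).

(B) If an old packet uses the node $(i,\beta,d,y)$, then $Fwd(i,\beta,d,y)$ is evaluated.

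For $d=0$ this follows from (A). Consider an old packet at $(i,\beta,d+1,y)$. If it comes from row $y^0$, then rule (v) makes only one request, and the requested cell is evaluated by induction. If it comes from row $y^1$, then its slot at level $i$ is ready and lies in the $d$-block of $y^1$. The $d$-block of $y^0$ precedes that block in the same bucket, so all its slots are ready. The first request is therefore answered by (A), and the second by induction. This proves (B).

Fact (B) and rule (vi) give the claim for $i+1$. Thus $Fwd$ is evaluated along the whole path of every old packet.

If $a_t=nil$, then $Back(0,t)$ is evaluated at once. Otherwise the path of $t$ ends at $(B,a_t)$, and $State(a_t)$ is evaluated because $a_t<t$. By rule (vii), $Back$ is evaluated along this path from its end to its beginning. Hence the next state is evaluated.

By induction, all states are evaluated. All $Fwd$ and $Count$ cells are then evaluated, level by level. The $Back$ cells follow in the reverse order, and so do the output and relay cells. The system terminates.

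(5) *The answer.* Apply *Lemma* 3.1, and add one clause for each $\varepsilon$, with head $ans(\bar X,\bar J)$. Its body checks that the digits $\ell$ of $\bar X$ form $\varepsilon$. It inverts those digits that are 1, and tests $val_1$ at the first bit of the output cell $(\varepsilon,\bar J)$. The resulting program is definite and total, has width $k$, and defines the query. □

## 4 Elimination of Negations

### 4.1 The Main Theorem

*Theorem 4.1*
Let $k\ge1$. For a $k$-query, the following are equivalent.

(a) It is defined by an admissible program of width $k$ with default, weak and strict negations.

(b) It is defined by a total definite program of width $k$.

(c) It is computable on a RAM in time $\tilde O(n^k)$.

*Proof*
*Lemma* 2.1 shows that (a) implies (c), and *Theorem* 3.1 shows that (c) implies (b). Every definite program is admissible, so (b) implies (a). □

*Corollary 4.1*
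Let $p$ be a predicate of an admissible program of width $k$. Each of the following sets is defined by a total definite program of width $k$: the atoms of $p$ that succeed, those that fail, and those that do neither.

*Proof*
Each set is a query in $\mathrm T_k$, by *Lemma* 2.1. □

*Corollary 4.2*
For every $k\ge1$, some Boolean query with one unary input predicate is defined by a definite program of width $k+1$, but by no admissible program of width $k$.

*Proof*
By the time hierarchy theorem of Cook and Reckhow (1973), some set of binary words is decidable on a RAM in time $O(n^{k+1})$ but not in time $O(n^{k+1/2})$. Regard a word as a unary relation, and apply *Theorem* 4.1. □

### 4.2 Programs without Bit Operations

A program is *pure* if it uses only the element sort, with equality, $first$, $last$ and the successor relation as its built-ins. These are the ordinary Datalog programs over ordered databases.

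*Theorem 4.2*
Let $k\ge2$, and consider a $k$-query whose inputs and answer have no position arguments. If it is in $\mathrm T_k$, then it is defined by a pure definite program with at most $k+2$ variables in each clause. In particular, this holds if it is defined by a pure admissible program with at most $k$ variables in each clause.

*Proof*
A pure program with $k$ variables has $O(n^k)$ ground clauses. So the second statement follows from the first and the proof of *Lemma* 2.1.

For the first statement, let $P$ be the program constructed in *Theorem* 3.1. In $P$, terms with $\oplus$ occur only in bodies. Each body literal arises from a literal with distinct element variables by replacing some $X_i$ by $X_i\oplus I$. Let $h$ bound the number of position variables in a clause and of position arguments in a predicate. We regard positions as elements, and we represent an $h$-tuple of positions by any element $Z$ having that tuple as its $h$ lowest digits in base $b$. Every tuple is represented if $b^h\le n$. This holds for all $n\ge n_0$, for some $n_0$, and we first consider such $n$.

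(1) *The arithmetic relations have definite definitions with four variables.* The order is defined from the successor. The relation $plus(I,X,Y)$, meaning $Y=X+2^I$, is the successor for $I=0$, and continues by
$$
\begin{aligned}
twice(I,X,W)&\leftarrow plus(I,X,Y),\ plus(I,Y,W),\\
plus(J,X,W)&\leftarrow succ(I,J),\ twice(I,X,W).
\end{aligned}
$$
The positions are the $I$ for which $plus(I,0,Y)$ holds for some $Y$. For a position $I$, the relation $X+2^I\ge n$ holds if $plus(I,Y,n-1)$ for some $Y<X$. The last position is the one for which this relation holds at $X=2^I$.

Digit $I$ of $X$ is 0 for $X<2^I$, and it alternates along $plus(I,\cdot,\cdot)$. This defines $bit$ and its complement. The graph of $\oplus$ is then defined by three cases: adding $2^I$, subtracting $2^I$, and overflow.

The relations $digit_j(Z,I)$, for $1\le j\le h$, are defined by counting from $Z=0$. In passing from $Z$ to $Z+1$, digit $j$ increases modulo $b$ if all lower digits equal $\ell$. It stays unchanged if some lower digit is less than $\ell$. Both conditions are unary predicates of $Z$ with definite definitions.

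From these relations we define the statement that given digits of $Z$ and $Z'$ are equal. We also define $flip_j(X,Z,Y)$, which states that $Y=X\oplus I$ for the $j$-th digit $I$ of $Z$.

(2) *The clauses of $P$ can be translated with $k+2$ variables.* Replace the position arguments of each intensional predicate $p$ by a single argument $Z'$, and call the result $p^*$. For a given clause, let the digits of $Z$ represent its position variables. We define a predicate $L(\bar X,Z)$ for each body literal.

First omit the occurrences of $\oplus$. For an intensional literal take
$$L(\bar X,Z)\leftarrow p^*(\bar X,Z'),\ link(Z,Z'),$$
where $link$ is the required conjunction of equalities between digits. An input literal is kept as it is. A built-in literal is expressed by the relations of (1), with at most $k+2$ variables.

Then restore the occurrences of $\oplus$ one at a time by
$$L'(\bar X,Z)\leftarrow flip_j(X_i,Z,Y),\ L(X_1,\dots,X_{i-1},Y,X_{i+1},\dots,X_k,Z).$$
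Finally, derive the head from the conjunction of the resulting predicates and one more $link$ atom. Each clause uses $\bar X$, $Z$ and at most one further variable. By induction on derivations, in both directions, $p^*(x,z)$ succeeds exactly when the atom of $P$ that it represents succeeds.

(3) *Small databases.* Guard the answer by the condition $n\ge n_0$. There are finitely many smaller databases. Name their elements by unary predicates, recognize each database by a conjunction of nullary predicates that test its facts, and list its answer. These clauses need at most $k$ variables. □

Let $\tau$ be the infimum of the exponents $\alpha$ such that a given query without position arguments is computable in RAM time $O(n^\alpha)$. Suppose that $\tau$ is finite and is at least 1 and at least the arities of the query. Then the least number of variables in a pure definite program for the query lies between $\tau$ and $\lfloor\tau\rfloor+3$.

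### 4.3 The Well-Founded Model

For a ground LP $G$ and a set $K$ of atoms, let $S_G(K)$ be the least model obtained when $not\ A$ is taken to be true exactly for $A\in K$. The false atoms of the well-founded model form the least fixpoint $F$ of $K\mapsto\overline{S_G(\overline{S_G(K)})}$, and the true atoms form $S_G(F)$ (Van Gelder 1993).

The standard computation takes quadratic time. Faster methods have been given for restricted classes of programs (Berman, Schlipf and Franco 1995; Lonc and Truszczyński 2001). The next theorem identifies the existence of a nearly linear algorithm with a statement about expressive power.

*Theorem 4.3*
Fix $k\ge1$. The following are equivalent.

(a) For every LP of width $k$, the atoms of $ans$ that are true in the well-founded model are defined by a definite program of width $k$.

(b) The well-founded model of a ground LP of size $N$ is computable on a RAM in time $\tilde O(N)$.

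In particular, (a) holds for one $k$ if and only if it holds for all $k$.

*Proof*
Statement (b) implies (a) by grounding and *Theorem* 4.1.

Assume (a), and let $G$ be a ground LP of size $N$. Add a clause $A'\leftarrow not\ A$, with a new head, for each atom $A$. It now suffices to compute the true atoms.

By introducing $O(N)$ auxiliary atoms, we may assume that:

- every body is empty, a single literal, or a pair of positive literals;
- every atom has at most two clauses and at most two occurrences in bodies.

The auxiliary atoms abbreviate parts of bodies, or groups of clauses, or are copies defined by $A''\leftarrow A$. Abbreviations occur only positively. A copy has the same status as its original in every set $S_G(K)$. Hence the alternating iteration is unchanged on the original atoms.

Choose $n=2^\ell+1$ with $2^{k\ell}=\Theta(N)$ large enough to give each atom its own location. Each body occurrence determines a pair consisting of the location of the head and that of the body atom. Classify the pair by its number among the at most four occurrences in the clauses of the head, and by its number among the at most two occurrences of the body atom. Each of the eight classes is a partial injection on locations.

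Apply *Lemma* 3.2, with $B=k\ell$, to each class, using a separate copy of the sites. Introduce an atom for every site on a path, defined as a copy of the atom of the next site. The atom of the last site is a copy of the body atom. In the original clause, replace that occurrence by the atom of the first site. The paths are disjoint, so this only inserts chains of copies, and the well-founded model is preserved.

Each location now carries $O(B^2)$ atoms. We name them $g(x,c)$, where $c$ is a tuple of positions of a fixed length. Every clause is an instance of one of the following clauses, with the first literal deleted:
$$
\begin{aligned}
g(\bar X,\bar C)&\leftarrow fact(\bar X,\bar C),\\
g(\bar X,\bar C)&\leftarrow conj(\bar X,\bar C,\bar C',\bar C''),\ g(\bar X,\bar C'),\ g(\bar X,\bar C''),\\
g(\bar X,\bar C)&\leftarrow neg(\bar X,\bar C,\bar C'),\ not\ g(\bar X,\bar C'),\\
g(\bar X,\bar C)&\leftarrow copy_0(\bar X,\bar C,\bar C'),\ g(\bar X,\bar C'),\\
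g(\bar X,\bar C)&\leftarrow copy_i(\bar X,\bar C,I,\bar C'),\ g(X_1,\dots,X_i\oplus I,\dots,X_k,\bar C')\quad(1\le i\le k).
\end{aligned}
$$
This is one fixed LP of width $k$, with answer predicate $g$. The database that selects the required instances is computable in time $\tilde O(N)$. By (a) and *Lemma* 2.1, its true atoms are computable in time $\tilde O(n^k)=\tilde O(N)$. □

### 4.4 Recursion through Weak Negation

For programs that need not be admissible, the model theory of Yamasaki (2005) uses the semantic equations
$$T=\Sigma(F,\overline T,F),\qquad \overline F=\Sigma(\overline T,\overline T,F),\qquad T\cap F=\emptyset .$$
Here $\Sigma(I,J,K)$ is the least model of the ground program when $not\ A$, $\sim_wA$ and $\sim_sA$ are taken to be true exactly for $A$ in $I$, $J$ and $K$, respectively. The next theorem refines the known correspondence between stable models and NP (Schlipf 1995).

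*Theorem 4.4*
A Boolean $k$-query is decidable in nondeterministic RAM time $\tilde O(n^k)$ if and only if, for some program of width $k$, it holds on exactly those databases over which the semantic equations have a fixpoint.

*Proof*
A pair $(T,F)$ can be guessed and checked in time $\tilde O(n^k)$.

Conversely, represent the choices of a nondeterministic machine by an additional input relation $G(\bar X,\bar C)$, with enough position arguments. The query that runs the machine on these choices, within its time bound, is in $\mathrm T_k$. Take a definite program for it from *Theorem* 4.1. Replace $G$ and its classical negation by new intensional predicates $g$ and $g'$, and add
$$g(\bar X,\bar C)\leftarrow\ \sim_w g'(\bar X,\bar C),\qquad g'(\bar X,\bar C)\leftarrow\ \sim_w g(\bar X,\bar C),\qquad z\leftarrow\ \sim_w z,\ \sim_w ans .$$
Since only weak negation occurs, both equations have the same right-hand side, and $F=\overline T$. The first two clauses make $g$ an arbitrary relation and $g'$ its complement. The definite part then determines $ans$. The last clause permits a fixpoint exactly when $ans\in T$. □

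## 5 Concluding Remarks

Over ordered databases with bit operations, admissible uses of default, weak and strict negations can be removed without increasing the width. The width of a program corresponds exactly to the exponent of deterministic RAM time, up to logarithmic factors. No attempt has been made to keep these factors small, and the construction is not proposed as a practical compiler.

The proof uses the order of the database, and it uses two-valued inputs. We have not determined whether the two additional variables in *Theorem* 4.2 are necessary.

The elimination concerns the procedure, in which a positive loop neither succeeds nor fails. In the well-founded model such a loop is false, and there we have proved only the equivalence in *Theorem* 4.3. In particular, we leave open whether a weak negation applied to the well-founded model of an LP can always be replaced by default negation at the same width.
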